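# An algorithm for split feasibility problems involving paramonotone equilibria: a short proof of weak convergence and a counterexample to strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, Li, Kitkuan, Cho and Kumam (2019) stated that their one-projection algorithm for a split feasibility problem with paramonotone equilibria converges strongly in Hilbert spaces. We first give a short, self-contained proof that the iterates converge weakly to a solution, and hence strongly in finite dimensions. We assume square-summable step parameters, pseudomonotonicity in the usual sense (or a weaker substitute), and conditions on the bifunction at the intermediate iterates. Their proof also uses these properties, although their statement omits them. Second, we show that the strong convergence theorem is false even with these corrections: it fails in every infinite-dimensional Hilbert space, for every admissible choice of the parameters. Finally, three examples in dimension at most two show that none of the corrections can simply be dropped.

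**MSC:** 47H05; 47J25; 90C25; 90C33

**Keywords:** Split feasibility problem; Paramonotone equilibria; Subgradient method; Weak convergence; Counterexample

## 1 Introduction and the problem statement

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ is nonempty, closed and convex, and $A:H_1\to H_2$ is bounded and linear. We are given a bifunction $f:H_1\times H_1\to\mathbb R$ and a proper lower semi-continuous convex function $g$ on $H_2$. Write
$$\mathrm{Sol}(EP):=\{p\in C: f(p,y)\ge0\text{ for all }y\in C\}.$$
Yen, Muu and Huyen [15] studied the following extension of the split feasibility problem of Censor and Elfving [7].

**Problem 1.1** Find $x^*\in\mathrm{Sol}(EP)$ such that $Ax^*$ minimizes $g$.

Its solution set is denoted by $S$. Fix $\lambda>0$ and put
$$R:=I-\operatorname{prox}_{\lambda g},\qquad h(x):=\tfrac12\|RAx\|^2,\qquad G(x):=A^*RAx,$$
$$\partial_2^\epsilon f(x,x):=\{\eta\in H_1:\langle\eta,y-x\rangle+f(x,x)\le f(x,y)+\epsilon\text{ for all }y\in C\}.$$
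Dong et al. [8] proposed the method below, which combines the step size of [11] with the inexact subgradient step of [14]. They write $\nabla h$ for $G$.

**Algorithm 1.1** ([8, Algorithm 3.1]) Choose parameters with
$$\begin{gathered}
0<a\le a_k\le b<1,\quad a_k\to\tfrac12,\quad 0<\xi\le\rho_k\le4-\xi,\quad \delta_k>\delta>0,\\
\beta_k>0,\quad\epsilon_k\ge0,\quad \sum_k\frac{\beta_k}{\delta_k}=\infty,\quad\sum_k\frac{\beta_k\epsilon_k}{\delta_k}<\infty,
\end{gathered}\tag{1}$$
and a point $x^1\in C$. Given $x^k$, put $\mu_k=\rho_kh(x^k)/\|G(x^k)\|^2$ if $G(x^k)\ne0$, and $\mu_k=0$ otherwise. Then compute
$$\begin{gathered}
y^k=x^k-\mu_kG(x^k),\qquad \eta_k\in\partial_2^{\epsilon_k}f(y^k,y^k),\qquad \alpha_k=\frac{\beta_k}{\max\{\delta_k,\|\eta_k\|\}},\\
z^k=P_C(y^k-\alpha_k\eta_k),\qquad x^{k+1}=a_kx^k+(1-a_k)z^k.
\end{gathered}$$

The main result of [8], Theorem 3.1 there, asserts that $\{x^k\}$ converges strongly to a point of $S$ whenever $S\neq\emptyset$ and Assumptions (A1)–(A4) of Sect. 2 hold.

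**This assertion is false, so we do not prove it at its stated strength.** Three of its defects concern the hypotheses, and they are repaired by assuming what the proof in [8] uses.

(a) The algorithm is printed with $\sum_k\beta_k^2=\infty$, whereas the proof uses
$$\sum_k\beta_k^2<\infty.\tag{2}$$

(b) The proof uses pseudomonotonicity in the usual sense, which does not follow from (A3).

(c) The proof applies the assumptions at $y^k$. They are made only on $C$, and $y^k$ need not belong to $C$ once (A2) is read so as to allow $C\ne H_1$ (see Remark 2.1).

The fourth defect is the conclusion itself. After these repairs the iterates converge weakly (Theorem 3.1), but in infinite dimensions they need not converge strongly (Theorem 4.1).

The argument in [8] rests on several lemmas and five claims, and it refers to [15] for its last step. Ours needs one inequality and three short claims. The inequality is the standard estimate behind [8, Lemmas 3.1 and 3.3], and we prove it directly. The main difficulty is that it controls $f(y^k,p)$, for $p\in S$, only along a subsequence, and so yields only one weak cluster point in $S$. For a related method, Muu and Le [12] pass from such a point to weak convergence by using the convergence of the distances to it. That inference needs a further argument, as the sequence $e_1,e_2,e_1,e_3,\dots$ of orthonormal vectors and its weak cluster point $0$ show.

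We supply the argument by comparing each iterate with the next one at which $|f(y^k,p)|$ is small. This is in the spirit of Alber, Iusem and Solodov [1, Proposition 2]; see also [6] for paramonotone variational inequalities. Unlike [1], we need no bound on the differences of consecutive function values. The closing uniqueness argument is Opial's [13].

Weak convergence without strong convergence is known for the proximal point algorithm [9], alternating projections [10] and FISTA [5]. Our counterexample borrows Hundal's idea of drifting along a curve of unit vectors [10], and it uses the Gaussian curve of Bauschke and Tung [3, 4]. What we add is a convex function that forces this drift for any prescribed non-summable step sizes.

Section 2 fixes the assumptions. Section 3 contains the convergence proof and Sect. 4 the counterexample. Section 5 gives examples for (a)–(c).

## 2 Preliminaries

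We use the following textbook facts [2]. Bounded sequences in a Hilbert space have weakly convergent subsequences, and closed convex sets are weakly closed. The projection $P_C$ is nonexpansive, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$. The zeros of $R$ are the minimizers of $g$, and
$$\|Ru-Rv\|^2\le\langle Ru-Rv,u-v\rangle\qquad(u,v\in H_2).\tag{3}$$
Thus $S=\mathrm{Sol}(EP)\cap Z$, where $Z:=\{q\in C:RAq=0\}$.

The assumptions of [8] are as follows.

- **(A1)** For $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semi-continuous on $C$.
- **(A2)** For $\epsilon>0$, the sets $\partial_2^\epsilon f(x,x)$, $x\in C$, are nonempty, and they are bounded on bounded subsets of $C$.
- **(A3)** If $p\in\mathrm{Sol}(EP)$ and $x\in C$, then $f(x,p)\le0$. If moreover $f(x,p)=f(p,x)=0$, then $x\in\mathrm{Sol}(EP)$.
- **(A4)** For $q\in C$, $f(\cdot,q)$ is weakly upper semi-continuous on $C$.

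The bifunction $f$ is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$.

Our proof needs only the conditions below. In them, $D$ is any set that contains $C$ and all the points $y^k$.

- **(B1)** $f(x,x)=0$ for $x\in D$.
- **(B2)** If $\{y^k\}$ is bounded, then so is $\{\eta_k:\epsilon_k\le1\}$.
- **(B3)** For each $p\in\mathrm{Sol}(EP)$ there is $L\ge0$ such that $f(x,p)\le L\operatorname{dist}(x,C)$ for all $x\in D$. Moreover, every $x\in C$ with $f(x,p)=0$ belongs to $\mathrm{Sol}(EP)$.
- **(B4)** If $u,q\in C$, $u^j\in D$ and $u^j\rightharpoonup u$, then $\limsup_jf(u^j,q)\le f(u,q)$.

**Lemma 2.1** *If* (A1)–(A4) *hold and $f$ is pseudomonotone on $C$, then $C=H_1$ and* (B1)–(B4) *hold with $D=C$.*

*Proof* Let $x\in H_1$, $u=P_Cx$ and $\eta\in\partial_2^1f(u,u)$. Then $\eta+t(x-u)\in\partial_2^1f(u,u)$ for every $t\ge0$, so (A2) forces $x=u$. Hence $C=H_1$.

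Conditions (B1), (B2), (B4) and the inequality in (B3) are now immediate. If $p\in\mathrm{Sol}(EP)$ and $f(x,p)=0$, then $f(p,x)\le0$ by pseudomonotonicity. So $f(p,x)=0$, and (A3) gives $x\in\mathrm{Sol}(EP)$. □

*Remark 2.1* Taken literally, (A2) thus excludes all constraints. Presumably it is meant to bound only the selected subgradients, as (B2) does. On that reading $y^k$ may leave $C$, and the properties used in the proof in [8] are (B1)–(B4) with $L=0$.

Allowing $L>0$ is useful when the constraint is active. Suppose that $f(x,y)+f(y,x)\le0$ on $H_1\times H_1$ and that $f(p,\cdot)$ is convex and continuous on $H_1$. Since $p$ minimizes $f(p,\cdot)$ over $C$, with value $0$, this function has a subgradient $v$ at $p$ with $\langle v,y-p\rangle\ge0$ for all $y\in C$. Therefore
$$f(x,p)\le-f(p,x)\le\langle v,p-x\rangle\le\langle v,P_Cx-x\rangle\le\|v\|\operatorname{dist}(x,C),$$
and the inequality in (B3) holds automatically.

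## 3 Convergence analysis of Algorithm 1.1

All $x^k$ lie in $C$, by convexity. Put
$$d_k:=\|x^k-y^k\|,\qquad\tau_k:=2(1-a_k)\alpha_k,\qquad E_k:=2\alpha_k\epsilon_k+\beta_k^2,\qquad c:=\frac{(1-b)\xi}4.$$

**Lemma 3.1** *Assume* (1) *and* (B1), *and let $q\in Z$. Then $\rho_kh(x^k)=d_k\|G(x^k)\|$ and*
$$\|x^{k+1}-q\|^2\le\|x^k-q\|^2-c\,d_k^2+\tau_kf(y^k,q)+E_k.\tag{4}$$

*Proof* Since $RAq=0$, (3) gives $\langle G(x^k),x^k-q\rangle\ge2h(x^k)$. In particular, $h(x^k)=0$ if $G(x^k)=0$. So in both cases of the definition of $\mu_k$ we have $\rho_kh(x^k)=d_k\|G(x^k)\|$ and $\rho_k\mu_kh(x^k)=d_k^2$. Consequently,
$$\|y^k-q\|^2\le\|x^k-q\|^2-4\mu_kh(x^k)+d_k^2\le\|x^k-q\|^2-\tfrac\xi4d_k^2,$$
because $4/\rho_k-1\ge\xi/4$. Next, $P_C$ is nonexpansive, $\alpha_k\|\eta_k\|\le\beta_k$, and $\langle\eta_k,q-y^k\rangle\le f(y^k,q)+\epsilon_k$. Hence
$$\|z^k-q\|^2\le\|y^k-\alpha_k\eta_k-q\|^2\le\|y^k-q\|^2+2\alpha_kf(y^k,q)+E_k.$$
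Inserting these two bounds into $\|x^{k+1}-q\|^2\le a_k\|x^k-q\|^2+(1-a_k)\|z^k-q\|^2$ gives (4). □

**Theorem 3.1** *Let $S\ne\emptyset$, and let $\{x^k\}$ be generated by Algorithm 1.1 with parameters satisfying* (1) *and* (2). *Assume* (B1)–(B4), *which hold in particular if $f$ is pseudomonotone on $C$ and satisfies* (A1)–(A4). *Then $\{x^k\}$ converges weakly to a point of $S$. The convergence is strong if the closed bounded subsets of $C$ are compact, in particular if $\dim H_1<\infty$.*

*Proof* Fix any $p\in S$ and take $L$ from (B3). Since $\operatorname{dist}(y^k,C)\le d_k$,
$$\phi_k:=Ld_k-f(y^k,p)\ge0.$$

*Claim 1. The sequence $\{\|x^k-p\|\}$ converges, $d_k\to0$, $\sum_k\tau_k\phi_k<\infty$ and $\sum_k\tau_k=\infty$.*

From (4) and $L\tau_kd_k\le\frac c2d_k^2+\frac{L^2}{2c}\tau_k^2$ we get
$$\|x^{k+1}-p\|^2+\tfrac c2d_k^2+\tau_k\phi_k\le\|x^k-p\|^2+E_k',\qquad E_k':=E_k+\tfrac{L^2}{2c}\tau_k^2.$$
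As $\alpha_k\le\beta_k/\delta_k\le\beta_k/\delta$, conditions (1) and (2) give $\sum_kE_k'<\infty$. Thus $\|x^k-p\|^2+\sum_{i\ge k}E_i'$ is nonincreasing and converges, and its decrements dominate $\frac c2d_k^2+\tau_k\phi_k$. This proves the first three assertions.

In particular, $\{x^k\}$ and $\{y^k\}$ are bounded. By (B2), $\tau_k$ is at least a positive constant times $\beta_k/\delta_k$ whenever $\epsilon_k\le1$. By (1), the indices with $\epsilon_k>1$ contribute only a finite amount to the divergent series $\sum_k\beta_k/\delta_k$. Hence $\sum_k\tau_k=\infty$.

*Claim 2. If $x^{n_j}\rightharpoonup q$ along a subsequence, then $q\in Z$ and $\sup_kf(y^k,q)<\infty$.*

Clearly $q\in C$. The sequence $\{G(x^k)\}$ is bounded and $d_k\to0$, so Lemma 3.1 gives $h(x^k)\to0$, that is, $RAx^k\to0$. Applying (3) to $Ax^{n_j}$ and $Aq$ and passing to the limit yields $\|RAq\|^2\le0$.

Every subsequence of $\{y^k\}$ has a further subsequence that converges weakly to a point of $C$. By (B4), no subsequence of $\{f(y^k,q)\}$ can therefore tend to $+\infty$.

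*Claim 3. If $x^{n_j}\rightharpoonup q$ along a subsequence, then $q\in S$.*

Thin out the subsequence so that $\sum_{k\ge n_j}\tau_k\phi_k\le1/j^2$. Let $m_j$ be the first index $k\ge n_j$ with $\phi_k\le1/j$. It exists because $\sum_k\tau_k=\infty$. Then
$$\sum_{n_j\le k<m_j}\tau_k\le j\sum_{k\ge n_j}\tau_k\phi_k\le\frac1j.$$
Summing (4) over $n_j\le k<m_j$ and using Claim 2, we obtain
$$\|x^{m_j}-q\|^2\le\|x^{n_j}-q\|^2+o(1).\tag{5}$$

Pass to a further subsequence along which $x^{m_j}\rightharpoonup w$. Then $w\in Z$ by Claim 2. Also $y^{m_j}\rightharpoonup w$ and $f(y^{m_j},p)=Ld_{m_j}-\phi_{m_j}\to0$, so $f(w,p)\ge0$ by (B4). Now (B3) gives $f(w,p)=0$ and $w\in S$.

By Claim 1, applied to $w$, the sequence $\{\|x^k-w\|\}$ converges. Hence (5) says that $\ell(x^{m_j})\le\ell(x^{n_j})+o(1)$, where
$$\ell(x):=\|x-q\|^2-\|x-w\|^2.$$
The function $\ell$ is affine and continuous, hence weakly continuous. So $\ell(w)\le\ell(q)$, which reads $\|w-q\|^2\le-\|w-q\|^2$. Thus $q=w\in S$, and the claim is proved.

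Finally, let $q$ and $w$ be any two weak cluster points of $\{x^k\}$, and define $\ell$ as above. By Claims 3 and 1, $\{\ell(x^k)\}$ converges. Hence $\ell(q)=\ell(w)$, that is, $q=w$. The bounded sequence $\{x^k\}$ therefore converges weakly to a point of $S$. If it lies in a compact set, it converges in norm. □

## 4 Failure of strong convergence

**Theorem 4.1** *Let $H_1$ be infinite-dimensional, $C=H_2=H_1$, $A=I$ and $g=0$. Fix any parameters satisfying* (1), *with or without* (2). *Then there are a Lipschitz convex function $\varphi:H_1\to\mathbb R$ and a point $x^1$ with the following properties.*

(i) *The bifunction $f(x,y)=\varphi(y)-\varphi(x)$ is pseudomonotone and satisfies* (A1)–(A4), *and $0\in S$.*

(ii) *Algorithm 1.1 can be run with $\eta_k=\nabla\varphi(x^k)$, which is the only choice if $\epsilon_k=0$. Its iterates then satisfy $x^k\rightharpoonup0$ and $\|x^k\|\ge e^{-\pi^2/6}$ for all $k$.*

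*Proof* We construct a polygonal path, and then a function whose subgradient iterates follow it.

*Step 1. The path.* Take an orthonormal sequence $\{e_i\}_{i\ge0}$ and, as in [3, 4], put
$$u(t):=e^{-t^2}\sum_{i\ge0}\frac{(\sqrt2\,t)^i}{\sqrt{i!}}\,e_i\qquad(t\ge0).$$
Then $\langle u(s),u(t)\rangle=e^{-(s-t)^2}$. Each coordinate of the unit vector $u(t)$ tends to $0$, so $u(t)\rightharpoonup0$ as $t\to\infty$. For $n\ge1$ define
$$t_n:=\sum_{i=1}^{n-1}\frac1i,\qquad r_n:=\exp\Bigl(-\sum_{i=1}^{n-1}\frac1{i^2}\Bigr),\qquad p^n:=r_nu(t_n),\qquad v^n:=p^n-p^{n+1}.$$
Then $p^n\rightharpoonup0$, while $\|p^n\|=r_n$ decreases from $1$ to $e^{-\pi^2/6}$. For $m>n$ and $s:=t_m-t_{n+1}\ge0$,
$$\langle v^n,p^m\rangle=r_nr_m\bigl(e^{-(s+1/n)^2}-e^{-s^2-1/n^2}\bigr)\le0,\tag{6}$$
with equality if $m=n+1$. In particular, $v^n\perp p^{n+1}$ and $\|v^n\|^2=r_n^2-r_{n+1}^2\in(0,1)$.

*Step 2. The function.* Put $\sigma_k:=(1-a_k)\beta_k/\delta_k$, so that $\sum_k\sigma_k=\infty$. We split the positive integers into consecutive finite blocks $I_1,I_2,\dots$ and write
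$$c_n:=\Bigl(\sum_{k\in I_n}\sigma_k\Bigr)^{-1},\qquad\theta_n:=c_n\sigma_{\max I_n}\in(0,1].$$
The blocks are chosen one after another, so long that
$$c_1\le\delta,\qquad c_{n+1}<c_n\theta_n\|v^n\|^2.\tag{7}$$
In particular, $\{c_n\}$ is decreasing. Define
$$\varphi(x):=\sup_{i\ge1}\,c_i\max\{0,\langle v^i,x\rangle\}.$$
This function is convex and $\delta$-Lipschitz, and $\varphi\ge0=\varphi(0)$.

We check (i). Condition (A1) is clear, and so is pseudomonotonicity, since $f(x,y)=-f(y,x)$. The $\epsilon$-subdifferentials of $\varphi$ are nonempty and lie in the ball of radius $\delta$, which gives (A2). We have $S=\mathrm{Sol}(EP)=\operatorname{argmin}\varphi\ni0$, which gives (A3). Condition (A4) is the weak lower semi-continuity of $\varphi$.

Now let $x=p^{n+1}+\theta v^n$ with $\theta_n\le\theta\le1$. This point lies on the segment $[p^n,p^{n+1}]$, so $\|x\|\le1$. In the supremum defining $\varphi(x)$:

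- the terms with $i<n$ vanish, by (6);
- the terms with $i>n$ are at most $c_{n+1}$;
- the term with $i=n$ equals $c_n\theta\|v^n\|^2$, which exceeds $c_{n+1}$ by (7).

All terms are $\delta$-Lipschitz, so $\varphi=c_n\langle v^n,\cdot\rangle$ near $x$. Hence
$$\nabla\varphi(p^{n+1}+\theta v^n)=c_nv^n\qquad(\theta_n\le\theta\le1).\tag{8}$$

*Step 3. The iterates.* Since $g=0$, we have $R=0$ and $y^k=x^k$. Since $\|\eta_k\|\le\delta<\delta_k$, the algorithm reduces to
$$x^{k+1}=x^k-\sigma_k\eta_k.$$
Start at $x^1=p^1$. By (8) and induction on $k$,
$$x^k=p^{n+1}+\Bigl(c_n\sum_{l\in I_n,\ l\ge k}\sigma_l\Bigr)v^n\qquad(k\in I_n).$$
Indeed, the coefficient of $v^n$ lies in $[\theta_n,1]$ and equals $1$ at the first index of $I_n$. The last step of the block ends at $p^{n+1}$, where the next block begins.

Thus $x^k\in[p^n,p^{n+1}]$ for $k\in I_n$, and so $x^k\rightharpoonup0$. Since $v^n\perp p^{n+1}$, we also have $\|x^k\|\ge r_{n+1}\ge e^{-\pi^2/6}$. □

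*Remark 4.1* Claim 5 in the proof of [8, Theorem 3.1] reaches the facts that $\lim_k\|x^k-x^*\|$ exists and that $\|z^k-x^k\|\to0$. It then refers to [15] for $x^k\to x^*$. Under (2), both facts hold in our example with $x^*=0$, but the limit is $e^{-\pi^2/6}$.

For the same data, with constraint set $Q=H_2$, Algorithms 4.1 and 4.2 of [8] reduce to the recursion of Step 3. So Theorems 4.1 and 4.2 of [8] are false as well. The algorithm of [15], as recalled in [8, Algorithm 1.1], also reduces to this recursion and need not converge strongly.

## 5 Examples

The following examples correspond to (a)–(c) in Sect. 1. In all of them $a_k=\frac12$, $\rho_k=3$, $\delta_k=1$ and $\epsilon_k=0$.

*Example 5.1* (Condition (2) cannot be dropped) Let $C=H_1=H_2=\mathbb R$, $A=I$, $g=0$, $f(x,y)=|y|-|x|$ and $\beta_k=4$. Then (1) and (A1)–(A4) hold, $f$ is pseudomonotone, and $S=\{0\}$. The starting point $x^1=1$ gives $x^k=(-1)^{k+1}$.

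*Example 5.2* (Assumption (A3) does not replace pseudomonotonicity) Let $C=H_1=H_2=\mathbb R^2$, $A=I$, $g=0$ and $\beta_k=1/k$. With $J$ the rotation through a right angle, put
$$f(x,y):=\langle Jx,y\rangle+\max\{0,1-\|x\|\}\,(\|y\|-\|x\|).$$
This bifunction is continuous and vanishes on the diagonal, and $f(x,\cdot)$ is convex and $(1+\|x\|)$-Lipschitz. So (A1), (A2) and (A4) hold.

Since $f(0,y)=\|y\|$ and $f(x,-Jx)=-\|x\|^2$, we have $S=\mathrm{Sol}(EP)=\{0\}$. Also $f(x,0)\le0$, and $f(0,x)=0$ only for $x=0$. So (A3) holds.

However, if $\|x^k\|\ge1$, then $\eta_k=Jx^k$ is orthogonal to $x^k$, and $\|x^{k+1}\|\ge\|x^k\|$. Iterates starting on the unit circle never approach the solution.

*Example 5.3* (Continuity outside $C$ does not replace the inequality in (B3)) Let $H_1=\mathbb R^2$, $C=\{x:x_2\ge0\}$, $H_2=\mathbb R$, $Ax=x_2$ and $\beta_k=1/k$, and let $g$ be the indicator function of $\{0\}$. Choose a continuous $\omega:\mathbb R\to[0,1]$ that vanishes on $[0,\infty)$ and satisfies $\omega(-2^{-k})=1/\ln(k+2)$ for $k\ge1$. Put
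$$f(x,y):=\omega(x_2)(x_1-y_1),\qquad\eta_k:=(-\omega(y_2^k),0).$$
Then $f=0$ on $C\times C$ and $S=\mathbb R\times\{0\}$. All of (B1)–(B4) hold with $D=\mathbb R^2$, except for the inequality in (B3) at points outside $C$.

Starting from $x^1=(0,1)$, we find $x_2^k=2^{1-k}$, $y^k=(x_1^k,-2^{-k})$ and
$$x_1^{k+1}=x_1^k+\frac1{2k\ln(k+2)}.$$
Hence $\{x^k\}$ is unbounded.

## 6 Conclusions

Theorem 3.1 of [8] is false as stated. Under (1), (2) and (B1)–(B4), and when a solution exists, the algorithm converges weakly to a solution, and the proof needs only inequality (4) and a comparison of two subsequences. Under these hypotheses, strong convergence holds for all data if and only if $H_1$ is finite-dimensional.

## References

1. Alber, Ya.I., Iusem, A.N., Solodov, M.V.: On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. Math. Program. **81**, 23–35 (1998)
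2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
3. Bauschke, H.H., Tung, T.T.: Cesàro means of firmly nonexpansive iterates need not converge strongly. J. Fixed Point Theory Appl. **29**, Article 1 (2027). arXiv:2605.25491
4. Bauschke, H.H., Tung, T.T.: A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026)
5. Bauschke, H.H., Tung, T.T.: FISTA converges only weakly. arXiv:2612.10287 (2026)
6. Bello Cruz, J.Y., Iusem, A.N.: Convergence of direct methods for paramonotone variational inequalities. Comput. Optim. Appl. **46**, 247–263 (2010)
7. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
8. Dong, Q.L., Li, X.H., Kitkuan, D., Cho, Y.J., Kumam, P.: Some algorithms for classes of split feasibility problems involving paramonotone equilibria and convex optimization. J. Inequal. Appl. **2019**, 77 (2019)
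9. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
10. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
11. Moudafi, A., Thakur, B.S.: Solving proximal split feasibility problems without prior knowledge of operator norms. Optim. Lett. **8**, 2099–2110 (2014)
12. Muu, L.D., Le, X.T.: A splitting algorithm for fixed points of nonexpansive mappings and equilibrium problems. arXiv:1805.02137 (2018)
13. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
14. Santos, P., Scheimberg, S.: An inexact subgradient algorithm for equilibrium problems. Comput. Appl. Math. **30**, 91–107 (2011)
15. Yen, L.H., Muu, L.D., Huyen, N.T.T.: An algorithm for a class of split feasibility problems: application to a model in electricity production. Math. Methods Oper. Res. **84**, 549–565 (2016)
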